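# How Far Continuous Edge Directions Can Delay Oversmoothing in Non-Amplifying Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned continuous edge directions have been observed to slow oversmoothing in Graph Neural Networks (GNNs). We ask how large this effect can be in the CoED architecture of Pahng and Hormoz. We consider non-amplifying networks, whose self, incoming and outgoing weights have fixed norm bounds that sum to one, with a positive share for the messages. Directions are shared across layers, and may also vary by layer if the self term has a positive share. We count the input modes per channel that keep half their amplitude through $L$ layers.

On the periodic triangular lattice with $N$ nodes, undirected propagation keeps $\Theta(1+N/L)$ modes. We construct directions that keep $\Theta(1+N/\log^2L)$ modes and prove that this order is optimal, even for nonlinear networks of any width. The construction gives the directed propagation matrix an exponentially localized fixed vector. The limit follows from a covering bound valid on every graph of bounded degree. The gain depends on local structure: after two-hop edges are added to the lattice, the optimum falls back to $\Theta(1+N/L)$. On regular graphs of fixed degree at least three and sufficiently large girth, with equal bounds on incoming and outgoing weights, it is $Ne^{-\Theta(\sqrt L)}$ for large $L$.

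## 1 Introduction

A message-passing GNN builds the representation of a node by repeatedly combining it with those of its neighbors. On an undirected graph this averages the features, and fewer input patterns remain visible as depth grows (Oono & Suzuki, 2020; Cai & Wang, 2020). Pahng & Hormoz (2025) proposed the Continuous Edge Direction (CoED) GNN as a remedy. Each edge has a trainable angle that divides its weight between its two directions. In their Appendix H, they iterate the learned operator on a triangular lattice and on a synthetic gene network, and find that the Dirichlet energy decays more slowly than it does without learning. This leaves open whether the best directions gain a constant factor, change the rate of decay, or stop it altogether.

Two features of the model make the question delicate. First, an edge cannot be switched off, since one of its two directions always has weight at least $1/\sqrt2$. Second, messages are normalized by the degrees of both sender and receiver. Pointing edges toward a center therefore need not collect a signal there, and may simply attenuate it.

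Our main observation is that the triangular lattice nevertheless admits *lossless walls*. A wall is a cycle whose nodes alternate between two incoming and four outgoing edges, and the reverse. It lets a stationary signal have half the energy density outside that it has inside, with no attenuation. Nested walls then hold a signal for $L$ layers within distance $O(\log L)$ of a node. Undirected propagation spreads it over distance $\sqrt L$.

| Graph | Undirected propagation | Best directions and weights |
|---|---|---|
| Triangular torus | $\Theta(1+N/L)$ | $\Theta(1+N/\log^2L)$ |
| Triangular torus with two-hop edges | $\Theta(1+N/L)$ | $\Theta(1+N/L)$ |
| $d$-regular, $d\ge3$, girth at least $C\sqrt L$ | $o(N)$ as the girth grows | $Ne^{-\Theta(\sqrt L)}$ |

*Table 1: Modes per channel retained at large depth $L$ by the non-amplifying networks of Section 2. The construction in the last row assumes equal norm bounds for incoming and outgoing weights.*

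For these networks, on graphs of bounded degree, we make three contributions:

- We bound the number of retained modes in terms of a covering number at radius proportional to $\log L$. The bound is uniform over directions, weights, biases and width.
- We attain the bound on the triangular lattice. Keeping $N/R^2$ modes there is possible up to depth $e^{\Theta(R)}$, compared with $\Theta(R^2)$ without directions, for $C\le R\le c\sqrt N$.
- We show that every connected graph has one local modification that attains the covering bound and another on which directions gain only constant factors. We also find the rate on regular graphs of large girth.

## 2 Preliminaries

Let $G$ be a finite simple graph with $N$ nodes, no isolated nodes, and maximum degree $\Delta\ge2$. A choice of *directions* gives each edge $uv$ two weights $a_{uv},a_{vu}\ge0$ with $a_{uv}^2+a_{vu}^2=1$. These are the cosine and sine of the CoED angle, and $a_{uv}$ scales the message from $u$ to $v$. An edge is *undirected* if both weights are $1/\sqrt2$. To *direct* it from $u$ to $v$ is to set $a_{uv}=1$. Put

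$$d_u^+=\sum_v a_{uv},\qquad d_v^-=\sum_u a_{uv},\qquad P_{vu}=\frac{a_{uv}}{\sqrt{d_u^+d_v^-}},$$

with $P_{vu}=0$ when $a_{uv}=0$ or $uv$ is not an edge. The two propagation matrices of CoED are $P$ and $P^\top$. A layer acts on features $F\in\mathbb R^{N\times H}$ by

$$F^{(l)}=\sigma\big(F^{(l-1)}W_0^{(l)}+PF^{(l-1)}W_1^{(l)}+P^\top F^{(l-1)}W_2^{(l)}+B^{(l)}\big).$$

Fix nonnegative numbers $w_0,w_1,w_2$ with sum one and $w_0<1$. A network is **admissible** if:

1. $\|W_i^{(l)}\|_{\rm op}\le w_i$ for all $i,l$, and the entrywise activation $\sigma$ is nondecreasing and 1-Lipschitz.
2. Either all layers use the same directions, or $w_0>0$.

Restrictions of this kind are needed. With $w_0=1$, the network could be the identity. With $w_1=1$ and layer-wise directions, it could pass features back and forth along an induced matching forever.

Let $J$ be the Jacobian of $F^{(L)}$ with respect to $F^{(0)}$, with singular values $s_1(J)\ge s_2(J)\ge\cdots$, padded with zeros. At a kink of $\sigma$, any slope in $[0,1]$ may be used. The **optimal retained rank** is

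$$\rho_L(G)=\sup\ \frac1H\,\#\{i:s_i(J)\ge\tfrac12\},$$

where the supremum is over all widths, admissible networks of depth $L$, and inputs.

All our constructions use shared directions and the linear network $F\mapsto M^LF$, where

$$M=w_0I+w_1P+w_2P^\top.$$

A ReLU network computes the same map on nonnegative inputs. We write $\rho_L^0(G)$ for the number of singular values of $M^L$ that are at least $1/2$ when all edges are undirected.

The covering number $n_R(G)$ is the least number of balls of radius $R$ that cover $G$. Unmarked matrix norms are Frobenius norms. Positive constants $c,C$, including those in asymptotic notation, depend only on $(w_0,w_1,w_2)$ and the maximum degree. They may change between occurrences.

## 3 Oversmoothing on Graphs with Optimal Edge Directions

### 3.1 A limit for all edge directions

**Theorem 1.** *Let $R\ge1$ be an integer.*

*(a) If $L\ge C(2\Delta)^{2R}$, then $\rho_L(G)\le2(2R+1)\,n_R(G)$.*

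*(b) If every node lies in a triangle and $L\ge C(2\Delta)^{8R}$, then $\rho_L(G)\le6\,n_R(G)$.*

Appendices A and B contain the proof. If a perturbation loses little norm, its magnitudes at the two ends of an edge are comparable in consecutive layers, up to a small error. A surviving perturbation therefore cannot vanish at all centers of a covering for several layers in a row. Directed cycles retain all $N$ modes, so a factor of order $R$ is necessary in (a).

### 3.2 Lossless walls on the triangular lattice

For $n\ge5$, let $T_n$ be the triangular torus. Its nodes are $\mathbb Z_n^2$, its steps are $\pm(1,0),\pm(0,1),\pm(1,-1)$, and $N=n^2$. Let $\mathcal D(x)=\sum_{uv}(x_u-x_v)^2$ be the Dirichlet energy, summed over edges.

**Theorem 2.** *For all $L\ge2$,*

$$\rho_L^0(T_n)=\Theta\Big(1+\frac NL\Big),\qquad \rho_L(T_n)=\Theta\Big(1+\frac N{\log^2L}\Big).$$

*If $x$ has independent standard Gaussian entries and $C\le L\le e^{c\sqrt N}$, then the supremum of $\mathbb E\,\mathcal D(M^Lx)$ over directions is $\Theta(N/\log^2L)$. For undirected edges, this expectation is $O(N/L^2)$.*

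Appendix C constructs explicit directions on the infinite lattice for which $P$ and $P^\top$ fix the same exponentially decaying vector. Only the angles $0$, $\pi/4$ and $\pi/2$ occur. Truncated copies of this pattern are then packed into the torus.

The gain requires angles that approach the ends of their range. If all edge weights $a_{uv}$ must be at least a fixed $\eta>0$, the retained rank on $T_n$ is $O_\eta(1+N/L)$ (Appendix D.1).

### 3.3 Dependence on local structure

Let $\Gamma$ be a connected graph of maximum degree $\Delta\ge2$. Write $\nu_\Gamma(\lambda)$ for the number of eigenvalues of its combinatorial Laplacian that are at most $\lambda$. We consider three local modifications:

- $\Gamma[K_4]$ replaces each node by a 4-clique and joins the cliques of adjacent nodes completely.
- $\Gamma^{(2)}$ joins all pairs of nodes at distance at most two.
- $\widehat\Gamma$ replaces each edge $xy$ by a new copy of $K_{2\Delta-1,2\Delta-1}$, all of whose nodes are joined to both $x$ and $y$.

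**Theorem 3.** *Let $G=\Gamma[K_4]$, or let $G=\Gamma^{(2)}$ where every edge of $\Gamma$ lies in at least two triangles. For $L\ge C$,*

$$\nu_\Gamma(c/L)\le\rho_L^0(G)\le\rho_L(G)\le2\,\nu_\Gamma(C/L).$$

*In particular, $\rho_L(T_n^{(2)})=\Theta(1+N/L)$.*

**Theorem 4.** *For $L\ge C$,*

$$n_{C\log L}(\Gamma)\le\rho_L(\widehat\Gamma)\le6\,n_{c\log L}(\Gamma).$$

Both are proved in Appendix D. The reason for Theorem 3 is that every orientation of a 4-clique contains a transitive triangle. Its middle node cannot separate two energy densities without loss, and these nodes form a connected network through the graph.

The graphs $\Gamma[K_4]$ and $\widehat\Gamma$ have the same large-scale geometry, yet they can behave very differently. If $\Gamma$ ranges over a family of bounded-degree expanders, $\rho_L(\Gamma[K_4])\le2$ beyond a constant depth, whereas $\rho_L(\widehat\Gamma)\ge|V(\Gamma)|/L^C$.

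### 3.4 Graphs without short cycles

**Theorem 5.** *Let $G$ be $d$-regular with $d\ge3$. If $L\ge C$ and the girth is at least $C\sqrt L$, then $\rho_L(G)\le Ne^{-c\sqrt L}$. If also $w_1=w_2$, then $\rho_L(G)\ge Ne^{-C\sqrt L}$.*

The main step, in Appendix E, shows that every entry of $P^k$ is at most $2(0.995)^k$ when the girth is at least $2k+2$, whatever the directions.

## 4 Related Work

Oono & Suzuki (2020) and Cai & Wang (2020) bounded oversmoothing on undirected graphs using the spectral gap and the weight norms. Wu et al. (2023) treated attention, where the propagation matrices are row-stochastic. Roth & Liebig (2023) and Zhang et al. (2026) described oversmoothing as a collapse of feature rank. Their viewpoint motivates our count of singular values, although our threshold is absolute and applies to the Jacobian.

For directed graphs, Rossi et al. (2024) processed incoming and outgoing messages separately with the normalization used here. Pahng & Hormoz (2025) made the directions continuous and trainable, and gave empirical evidence on oversmoothing. Roth et al. (2024) obtained linearly independent representations by splitting edges into acyclic relations.

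The closest theoretical work is Maskey et al. (2023). For a given directed graph, they bounded the spectrum of $P$, introduced a directed Dirichlet energy, characterized when $P$ has eigenvalue one, and proved that a directed GCN oversmooths. Our inequality (A.1) is a two-layer version of their energy identity, and (C.1) is the condition that their energy vanishes. These works do not optimize the rate over directions. Our results do so, with matching constructions and bounds that are uniform in the size of the graph.

Exponential profiles are known for other directed operators. Examples include stationary distributions of directed random walks (Chung, 2005) and eigenvectors on graphs with long directed channels (Davies & Incani, 2008). Our construction must obtain such a profile on a prescribed lattice, with two-sided normalization and eigenvalue exactly one. The proofs also use two standard techniques: chaining local comparisons, as for Harnack inequalities, and a weighted Schur test on trees.

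## 5 Conclusion

In admissible CoED networks, edge directions can delay oversmoothing exponentially on the triangular lattice, and the resulting rate $N/\log^2L$ cannot be improved. Two-hop edges remove the gain, and graphs of large girth follow a different law. These statements concern what the architecture can represent at large depth, and their constants are not optimized. They do not show that gradient descent finds the optimal directions, and they do not cover amplifying weights.

## References

- C. Cai and Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- F. Chung. Laplacians and the Cheeger inequality for directed graphs. *Annals of Combinatorics* 9, 2005.
- E. B. Davies and P. A. Incani. Spectral properties of matrices associated with some directed graphs. arXiv:0802.1477, 2008.
- A. Horn. On the singular values of a product of completely continuous operators. *PNAS* 36, 1950.
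- S. Maskey, R. Paolino, A. Bacho and G. Kutyniok. A fractional graph Laplacian approach to oversmoothing. *NeurIPS*, 2023.
- K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- S. H. Pahng and S. Hormoz. Improving graph neural networks by learning continuous edge directions. *ICLR*, 2025. arXiv:2410.14109.
- C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal* 13, 1966.
- E. Rossi et al. Edge directionality improves learning on heterophilic graphs. *Learning on Graphs*, 2024. arXiv:2305.10498.
- A. Roth, F. Bause, N. M. Kriege and T. Liebig. Preventing representational rank collapse in MPNNs by splitting the computational graph. arXiv:2409.11504, 2024.
- A. Roth and T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. *Learning on Graphs*, 2023.
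- X. Wu, A. Ajorlou, Z. Wu and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.
- K. Zhang, P. Deidda, D. Higham and F. Tudisco. Are we measuring oversmoothing in graph neural networks correctly? *ICLR*, 2026. arXiv:2502.04591.

## A Dissipation in admissible networks

### A.1 Local inequalities

Write $X(v)$ for row $v$ of $X$. For $X,X'\in\mathbb R^{N\times H}$ and a contraction $U\in\mathbb R^{H\times H}$, define

$$E(X,X';U)=\|X\|^2+\|X'\|^2-2\langle X',PXU\rangle.$$

When $a_{uv}>0$, put $p_u=X(u)/\sqrt{d_u^+}$, $q_v=X'(v)/\sqrt{d_v^-}$ and

$$\varepsilon_{uv}=\big(|p_u|^2+|q_v|^2-2\langle p_uU,q_v\rangle\big)^{1/2}.$$

Summing over arcs, and using $|p_uU|\le|p_u|$, gives

$$E\ge\sum_{a_{uv}>0}a_{uv}\varepsilon_{uv}^2,\qquad \varepsilon_{uv}\ge\max\big\{|p_uU-q_v|,\ \big||p_u|-|q_v|\big|\big\}.\tag{A.1}$$

In particular $E\ge0$ always, so $\|P\|_{\rm op}\le1$. Consequently

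$$\sqrt E\ge\max\big\{\|X'-PXU\|,\ \big|\|X'\|-\|X\|\big|\big\}.\tag{A.2}$$

Now take any matrices $X_0,\dots,X_r$ and contractions $U_1,\dots,U_r$, and put $E_j=E(X_{j-1},X_j;U_j)$. On each edge choose one *heavy arc* $u\to v$ with $a_{uv}\ge1/\sqrt2$. For each $1\le j\le r$, join $(u,j-1)$ to $(v,j)$ by a *link*, which may be traversed either way. The error $\varepsilon_e$ of this link is $\varepsilon_{uv}$ at step $j$. By (A.1),

$$\sum_{\text{links }e}\varepsilon_e^2\le\sqrt2\sum_jE_j.\tag{A.3}$$

For a heavy arc, $d_u^+$ and $d_v^-$ lie in $[1/\sqrt2,\Delta]$. Hence $|X_j(v)|\le\sqrt{2\Delta}\,(|X_{j-1}(u)|+\varepsilon_e)$, and the same holds with the two ends exchanged. If a path $\gamma$ of at most $t$ links joins $(v,j)$ to $(v',j')$, then

$$|X_j(v)|\le(2\Delta)^{t/2}\Big(|X_{j'}(v')|+\sum_{e\in\gamma}\varepsilon_e\Big).\tag{A.4}$$

### A.2 From observations to singular values

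For $K\ge1$, call $P$ **$(m,r,K)$-observable** if there is a linear map $O:(\mathbb R^N)^{r+1}\to\mathbb R^m$ with the following property. Whenever $O$ vanishes on each of the $H$ columns of a sequence $(X_0,\dots,X_r)$, and for all contractions $U_j$,

$$\min_j\|X_j\|^2\le K\sum_{j=1}^rE_j.$$

**Lemma 1.** *Suppose the matrices $P$ and $P^\top$ of every layer of an admissible network are $(m,r,K)$-observable. For $L\ge r$,*

$$s_{2mH+1}(J)\le\exp\big(-cL/(rK)\big).$$

*In particular, the retained rank is at most $2m$ when $L\ge CrK$.*

**Proof.** Reversing all directions exchanges $P$ and $P^\top$, so we may assume $w_1\ge w_2$. Then $w_1>0$. Write $W_i=w_iV_i$ with $V_i$ a contraction. The Jacobian of one layer sends $X$ to $X'=S\odot Y$, where the entries of $S$ lie in $[0,1]$ and

$$Y=w_0XV_0+w_1PXV_1+w_2P^\top XV_2.$$

This map is a contraction.

*Shared directions.* We have $\|X'\|^2\le\langle X',Y\rangle$. Bounding the first and third terms of $Y$ by the arithmetic-geometric mean inequality gives

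$$2\|X'\|^2\le2w_1\langle X',PXV_1\rangle+(1-w_1)(\|X\|^2+\|X'\|^2).$$

Equivalently, $w_1E(X,X';V_1)\le\|X\|^2-\|X'\|^2$.

In a block of $r$ layers, the perturbations $X_0,\dots,X_r$ depend linearly on $X_0$. Thus, on a subspace of codimension at most $mH$,

$$\|X_r\|^2\le\frac K{w_1}\big(\|X_0\|^2-\|X_r\|^2\big).$$

By the min-max principle, the Jacobian of the block satisfies $s_{mH+1}^2\le(1+w_1/K)^{-1}$.

*Layer-wise directions, with $w_0>0$.* Fix one layer, and let

$$E=E(X,X;V_1V_0^\top)=2\|X\|^2-2\langle XV_0,PXV_1\rangle.$$

Expand $\|Y\|^2$ and bound all the other inner products by $\|X\|^2$. This gives $\|X'\|^2\le\|X\|^2-w_0w_1E$. Observability, applied to the constant sequence $X,\dots,X$, gives $\|X\|^2\le rKE$ on a subspace of codimension at most $mH$. This layer therefore satisfies $s_{mH+1}^2\le1-w_0w_1/(rK)$.

*Products.* Horn's inequality (Horn, 1950) states that $\prod_{i\le k}s_i(AB)\le\prod_{i\le k}s_i(A)s_i(B)$. Suppose a product of contractions contains $q$ factors with $s_{mH+1}\le\theta$. Taking $k=2mH+1$ shows that the product satisfies

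$$s_{2mH+1}\le\theta^{q(mH+1)/(2mH+1)}\le\theta^{q/2}.$$

Apply this with $q=\lfloor L/r\rfloor$ in the first case and $q=L$ in the second. ∎

## B The covering bound

**Proof of Theorem 1.** Let $S$ be the set of centers of an optimal covering by balls of radius $R$. Put $t=R$ in case (a) and $t=4R$ in case (b). Consider a sequence $X_0,\dots,X_{2t}$.

A walk in $G$ of length at most $t$ that starts at $v$ lifts to a walk of links starting at $(v,t)$. Time increases by one along a heavy arc and decreases by one against it. A shortest path to $S$ therefore reaches some $(z,j)$ with $z\in S$ and $|j-t|\le R$. In case (a), we observe all these values $X_j(z)$, so $m=(2R+1)n_R$.

In case (b), one lap around a triangle at $z$ changes time by $\pm1$ or $\pm3$. We can choose the sign by choosing the direction of travel. At most $R$ laps bring the time into $\{t-1,t,t+1\}$, and the whole walk has length at most $4R$. We observe $S$ at these three times, so $m=3n_R$.

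Suppose the observations vanish. Each $(v,t)$ is then joined to a zero by a simple path $\gamma_v$ of at most $t$ links. By (A.4) and Cauchy–Schwarz,

$$|X_t(v)|^2\le t(2\Delta)^t\sum_{e\in\gamma_v}\varepsilon_e^2.$$

A link belongs to $\gamma_v$ for at most $2\Delta^t$ nodes $v$, since this number bounds the size of a ball of radius $t$. Summing over $v$ and using (A.3) shows that every $P$ is observable with

$$r=2t,\qquad K=2\sqrt2\,t(2\Delta^2)^t,\qquad rK\le8(2\Delta)^{2t}.\tag{B.1}$$

Lemma 1 completes the proof. ∎

## C Localized fixed vectors

### C.1 A criterion and a packing lemma

Suppose all in-degrees and out-degrees are positive, and a positive vector $\phi$ satisfies

$$\frac{\phi(u)^2}{d_u^+}=\frac{\phi(v)^2}{d_v^-}\qquad\text{whenever }a_{uv}>0.\tag{C.1}$$

Then $(P\phi)(v)=\sum_ua_{uv}\phi(v)/d_v^-=\phi(v)$. Similarly $P^\top\phi=\phi$, so $M\phi=\phi$.

Call such directions a *trap at $o$* if $\phi(o)\ge1$ and, for every $k$, the part of $\phi$ outside the ball $B(o,k)$ has norm at most $Ce^{-ck}$. The graph carrying a trap may be infinite.

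**Lemma 2.** *Let $L\ge2$ and $k=\lceil C\log L\rceil$, with $C$ sufficiently large. Suppose $G$ has $m$ disjoint balls of radius $k+2$. In each ball, suppose the edges with an endpoint within distance $k+1$ of the center are an exact copy of the corresponding part of a trap. Then $M^L$ has at least $m$ singular values that are at least $9/10$.*

**Proof.** Let $\psi_i$ be the fixed vector of the $i$th trap, truncated to radius $k$. The vector $M\psi_i$ is the same whether computed in $G$ or in the graph carrying the trap. Since $M$ is a contraction that fixes $\phi$ in the latter graph,

$$\|M\psi_i-\psi_i\|\le2\|\phi-\psi_i\|\le\frac1{10L}.\tag{C.2}$$

The $\psi_i$ have disjoint supports and norms at least one. The residuals $M\psi_i-\psi_i$ also have disjoint supports. Every $x$ in the span of the $\psi_i$ thus satisfies $\|Mx-x\|\le\|x\|/(10L)$. Telescoping gives $\|M^Lx-x\|\le\|x\|/10$. ∎

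### C.2 A trap in the triangular lattice

Represent the infinite lattice by integer triples with sum zero. Two triples are adjacent if they differ by $e_i-e_j$ for some $i\ne j$. The *height* of $x$ is $h(x)=\max_ix_i$.

**Walls and zones.** For odd $k\ge1$, the *corners* of height $k$ are the three permutations of $(k,k,-2k)$. The *wall* $S_k$ consists of all other nodes of height $k$. For $j\ge0$, the *zone* $Z_j$ consists of the nodes of height $2j$ and, if $j\ge1$, the corners of height $2j-1$.

Walls and zones partition the lattice. Adjacent heights differ by at most one, and a corner has no lower neighbor. Hence no edge joins two different walls or two different zones.

The wall $S_k$ has three sides, according to which coordinate equals $k$. Each side is a path on $3k-1$ nodes. The only edges between sides are

$$(k,k-1,1-2k)\sim(k-1,k,1-2k)$$

and its images under permutations of the coordinates. So $S_k$ induces a cycle of even length $9k-3$. Color its nodes alternately red and blue.

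At a wall node, call the two edges that lower its largest coordinate *inner*, and the other four *outer*. An edge along a side is outer at both ends, and an edge between sides is inner at both ends. For $k=2j+1$, all remaining inner edges lead to $Z_j$, and all remaining outer edges lead to $Z_{j+1}$.

**Directions at the walls.** At a red node, direct the inner edges toward the node and the outer edges away from it. At a blue node, do the reverse. These rules agree on every edge of the cycle. Red nodes have $(d^-,d^+)=(2,4)$, and blue nodes have $(d^-,d^+)=(4,2)$.

**Balancing the zones.** A zone node adjacent to two consecutive nodes of a wall gets one incoming and one outgoing edge from this pair. We list the zone nodes that can have neighbors in $S_k$.

- A node of height $k-1$ reaches $S_k$ by raising one of its maximal coordinates. Each maximal coordinate gives one consecutive pair.
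- A corner of height $k$ is adjacent to exactly one consecutive pair.
- A node of height $k+1$ is, up to permutation, $(k+1,y,z)$ with $y\ge z$. Its only possible neighbors in $S_k$ are $(k,y+1,z)$ and $(k,y,z+1)$. These form a consecutive pair if $y\le k-2$. Neither lies in $S_k$ if $y\ge k$, and exactly one does if $y=k-1$.

The only imbalances therefore occur at the six permutations of $(k+1,k-1,-2k)$. Two of them are adjacent to each corner. For the corner $(k,k,-2k)$, they are $(k+1,k-1,-2k)$ and $(k-1,k+1,-2k)$. Their neighbors in $S_k$ are the two ends of the displayed edge between sides, which have opposite colors. One of these two nodes thus has one excess incoming edge, and the other has one excess outgoing edge.

Direct the two-edge path from the former, through the corner, to the latter. Do this at every corner, and leave all other edges inside zones undirected. Every zone node now has $d^+=d^-$.

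**The fixed vector.** Define $\phi>0$ by

$$\phi(v)^2=\begin{cases}2^{-j}d_v^+,&v\in Z_j,\\ 2^{1-j},&v\in S_{2j+1}.\end{cases}$$

At an endpoint in $Z_j$, the ratio in (C.1) is $2^{-j}$. At an endpoint in $S_{2j+1}$, it is $2^{1-j}/2=2^{-j}$ for an inner edge and $2^{1-j}/4=2^{-j-1}$ for an outer edge. The ratios agree at the two ends of every edge, so (C.1) holds.

Finally, $\phi(x)^2\le C2^{-h(x)/2}$, and the distance from $x$ to the origin is $\max_i|x_i|\le2h(x)$. Since $\phi(0)=\sqrt3$ and balls grow quadratically, these directions form a trap.

### C.3 Proof of Theorem 2

*Optimal directions.* A lattice ball of radius $k+2$ fits in a coordinate square with $2k+5$ nodes per side. Lemma 2 therefore gives $\rho_L(T_n)\ge\lfloor n/(2k+5)\rfloor^2$ for $k=\lceil C\log L\rceil$. Undirected edges give $\rho_L\ge1$. Together these prove the lower bound.

For the upper bound, use $n_R(T_n)\le\lceil n/R\rceil^2$ in Theorem 1(b), with $R=\lfloor c\log L\rfloor$. Bounded values of $L$ are covered by $\rho_L\le N$.

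*Undirected edges.* For $\xi\in(2\pi/n)\mathbb Z^2\cap(-\pi,\pi]^2$, the eigenvalues of $P$ are

$$\lambda_\xi=\tfrac13\big(\cos\xi_1+\cos\xi_2+\cos(\xi_1-\xi_2)\big)\ge-\tfrac12,\qquad 1-\lambda_\xi=\Theta(|\xi|^2).$$

The eigenvalues $\mu_\xi$ of $M$ thus satisfy $1-|\mu_\xi|=\Theta(|\xi|^2)$. Counting frequencies gives $\rho_L^0=\Theta(1+N/L)$. It also gives $\nu_{T_n}(\lambda)=\Theta(1+N\lambda)$ for $0<\lambda\le1$. Moreover,

$$\mathbb E\,\mathcal D(M^Lx)\le C\sum_{\xi\ne0}|\xi|^2e^{-cL|\xi|^2}\le CN/L^2.$$

*Optimal energy.* The vector $\psi_i$ equals $\sqrt3$ at its center and $\sqrt2$ at the neighbors of the center. By (C.2), $\|M^L\psi_i-\psi_i\|\le1/10$, so $\mathcal D(M^L\psi_i)\ge c$. The $\psi_i$ are orthogonal and have bounded norms. In the stated range of $L$, it follows that

$$\mathbb E\,\mathcal D(M^Lx)\ge\sum_i\frac{\mathcal D(M^L\psi_i)}{\|\psi_i\|^2}\ge\frac{cN}{\log^2L}.$$

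Conversely, choose $R=\lfloor c\log L\rfloor$ so that $rK\le\sqrt L$ in (B.1), case (b). For any directions, Lemma 1 gives

$$\mathbb E\,\mathcal D(M^Lx)\le12\|M^L\|^2\le12\big(6n_R+Ne^{-c\sqrt L}\big)\le\frac{CN}{\log^2L}.\qquad∎$$

## D Local modifications

### D.1 Proof of Theorem 3

Call $v$ a *pivot* if there are heavy arcs $u\to v$, $v\to z$ and $u\to z$. Every 4-clique contains a pivot: some node sends two heavy arcs within the clique, and their heads are adjacent.

For a pivot $v$, the three links

$$(v,j)\ -\ (u,j-1)\ -\ (z,j)\ -\ (v,j-1)$$

join consecutive copies of $v$. Work with times $0,1,2$. Two facts follow.

1. If $v'$ is adjacent to a pivot $v$, then at most four links join $(v',1)$ to $(v,1)$.
2. If both are pivots, the links can be chosen between times $0$ and $1$. For a heavy arc $v\to v'$, go from $(v,1)$ to $(v,0)$ and then to $(v',1)$.

For a node $x$ of $\Gamma$, let $V_x$ be its 4-clique if $G=\Gamma[K_4]$, and its closed $\Gamma$-neighborhood if $G=\Gamma^{(2)}$. These sets are cliques of size at least four, and they cover $G$. Choose a pivot $v_x\in V_x$.

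For each edge $xy$ of $\Gamma$, some pivot is equal or adjacent to each of $v_x$ and $v_y$. In the first case, take $v_x$. In the second, take a pivot in the clique $V_x\cap V_y$, which has at least four nodes.

Define $f(x)=X_1(v_x)/\sqrt{d_{v_x}^-}$. Label $(u,0)$ by $p_uU_1$ and $(v,1)$ by $q_v$, in the notation of Appendix A.1. By (A.1), labels across a link differ by at most its error. Fact 2 then bounds $|f(x)-f(y)|$ by a sum of at most eight link errors. All these links lie within bounded distance of $V_x$, so each is used for a bounded number of edges $xy$. By (A.3),

$$\sum_{xy\in E(\Gamma)}|f(x)-f(y)|^2\le CE_1.$$

In the same way, Fact 1 and (A.4) give

$$\|X_1\|^2\le C\big(\|f\|^2+E_1+E_2\big).$$

Observe the inner products of $f$ with the Laplacian eigenvectors of $\Gamma$ whose eigenvalues are at most $\lambda$. When these vanish, $\lambda\|f\|^2\le CE_1$. Every $P$ is therefore $(\nu_\Gamma(\lambda),2,C(1+1/\lambda))$-observable. Taking $\lambda=C'/L$ with $C'$ large, Lemma 1 gives the upper bound.

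For the lower bound, leave all edges undirected. Lift a function $f$ on $\Gamma$ to a function $g$ on $G$, constant on the 4-cliques in the first case and equal to $f$ in the second. Then

$$\sum_{uv\in E(G)}(g(u)-g(v))^2\le C\sum_{xy\in E(\Gamma)}(f(x)-f(y))^2,\qquad\sum_v\deg(v)g(v)^2\ge\|f\|^2.$$

By the min-max principle, $M$ has at least $\nu_\Gamma(\lambda)$ eigenvalues that are at least $1-C\lambda$. Take $\lambda=1/(2CL)$ and use $(1-1/(2L))^L\ge1/2$. ∎

**Weights bounded away from zero.** On $T_n$, suppose all edge weights $a_{uv}$ are at least $\eta$. Both arcs of each edge can then supply links, and (A.3) and (A.4) hold with constants depending on $\eta$. Every node is a pivot. The same argument, with $G=\Gamma=T_n$ and $V_x=\{x\}$, bounds the retained rank by $O_\eta(1+N/L)$.

### D.2 Proof of Theorem 4

Every node of $\widehat\Gamma$ lies in a triangle, and $n_{2R+1}(\widehat\Gamma)\le n_R(\Gamma)$. Theorem 1(b) gives the upper bound.

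To construct a trap at an original node $o$, let $h$ be the distance from $o$ in $\Gamma$ and put $\mu(x)=(2\Delta)^{-h(x)}$. Treat the inserted copy for an edge $xy$ as follows.

- If $h(x)=h(y)$, leave all edges at its nodes undirected. Set $\phi(v)^2=\mu(x)d_v^+$ on those nodes.
- If $h(y)=h(x)+1$, call its two sides red and blue. Direct the edges as $x\to\text{red}\to y$, $y\to\text{blue}\to x$ and $\text{red}\to\text{blue}$. Red nodes have $(d^-,d^+)=(1,2\Delta)$, and blue nodes have the reverse. Set $\phi(v)^2=\mu(x)$ on both sides.

Each original node has $d_x^+=d_x^-$, and we set $\phi(x)^2=\mu(x)d_x^+$. In the first case, every ratio in (C.1) is $\mu(x)$. In the second, both ratios are $\mu(x)$ on the edges at $x$ and $\mu(y)$ on the others. So (C.1) holds, and $\phi(o)\ge1$.

At most $C\Delta^j$ nodes of $\widehat\Gamma$ are at distance $2j$ or $2j+1$ from $o$. Each has $\phi^2\le C(2\Delta)^{-j}$, so together they contribute at most $C2^{-j}$ to $\|\phi\|^2$. The directions form a trap.

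With $k$ as in Lemma 2, choose a maximal set of original nodes at pairwise $\Gamma$-distance greater than $k+2$. It has at least $n_{k+2}(\Gamma)$ members, and their balls of radius $k+2$ in $\widehat\Gamma$ are disjoint. Lemma 2 gives the lower bound. ∎

## E Graphs of large girth

### E.1 Decay of the propagation matrix

**Lemma 3.** *If $G$ has minimum degree at least three and girth at least $2k+2$, then for any directions every entry of $P^k$ is at most $2(0.995)^k$.*

**Proof.** Fix nodes $u_0,u_1$ at distance at most $k$, since other entries vanish. The ball $B(u_0,k)$ induces a tree. Let $\gamma$ be the path from $u_0$ to $u_1$ in it.

Define a matrix $Q$ on this tree. On edges of $\gamma$, it agrees with $P$. On other edges, set $Q_{uv}=Q_{vu}=\sqrt{P_{uv}P_{vu}}$. A walk from $u_0$ to $u_1$ crosses each edge outside $\gamma$ equally often in both directions. Therefore $(P^k)_{u_1u_0}=(Q^k)_{u_1u_0}$.

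With the convention $0/0=0$, put

$$b_v^+(u)=\frac{a_{vu}}{d_v^+},\qquad b_v^-(u)=\frac{a_{uv}}{d_v^-},\qquad\alpha_v(u)=\sqrt{b_v^+(u)b_v^-(u)}.$$

Each of $b_v^+$ and $b_v^-$ sums to at most one. We have $P_{vu}=\sqrt{b_u^+(v)b_v^-(u)}$, and $Q_{vu}=\sqrt{\alpha_u(v)\alpha_v(u)}$ outside $\gamma$. Also,

$$\min_\pm b_v^\pm(u)\le\frac{a_{uv}+a_{vu}}{d_v^++d_v^-}\le b_v^+(u)+b_v^-(u),\qquad1\le a_{uv}+a_{vu}\le\sqrt2.\tag{E.1}$$

We bound $|z^*Qz|$ for complex $z$. For each arc of an edge of $\gamma$, use

$$Q_{vu}|z_u||z_v|\le\tfrac12b_u^+(v)|z_u|^2+\tfrac12b_v^-(u)|z_v|^2.$$

For any other edge, with $u$ closer to $\gamma$ than $v$, use

$$2Q_{vu}|z_u||z_v|\le0.9\,\alpha_u(v)|z_u|^2+\alpha_v(u)|z_v|^2/0.9.$$

Now collect the coefficient of $|z_v|^2$.

If $v\notin\gamma$, let $u$ be its neighbor toward $\gamma$. By (E.1), one of $b_v^\pm(u)$ is at most $\sqrt2/(\sqrt2+2)<0.42$. Cauchy–Schwarz bounds the coefficient by

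$$\frac{\alpha_v(u)}{0.9}+0.9\sum_{u'\ne u}\alpha_v(u')\le\Big(\frac{0.42}{0.81}+0.58\cdot0.81\Big)^{1/2}<0.995.$$

If $v\in\gamma$, let $\beta$ be the sum of $b_v^++b_v^-$ over its edges in $G$ outside $\gamma$. There is at least one such edge, so (E.1) gives $\beta\ge1/(1+2\sqrt2)>1/4$. The coefficient is at most $(2-\beta)/2+0.45\beta<0.995$.

The numerical radius $\omega(Q)=\max_{\|z\|=1}|z^*Qz|$ is thus at most $0.995$. Berger's power inequality states that $\omega(Q^k)\le\omega(Q)^k$ for every complex square matrix (Pearcy, 1966). Together with the standard bound $\|Q^k\|_{\rm op}\le2\omega(Q^k)$, this proves the lemma. ∎

### E.2 Proof of Theorem 5

*Upper bound.* Since $P$ is a nonnegative contraction, Lemma 3 gives

$$\|P^k\|^2\le2(0.995)^k\,\mathbf1^\top P^k\mathbf1\le2N(0.995)^k.\tag{E.2}$$

So $P^k$ has $m\le8N(0.995)^k$ singular values above $1/2$. Observe the components of $X_0$ along the corresponding right singular vectors. When they vanish, telescoping both inequalities in (A.2) yields

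$$\|X_0\|-\sum_{j=1}^k\sqrt{E_j}\le\|X_k\|\le\tfrac12\|X_0\|+\sum_{j=1}^k\sqrt{E_j}.$$

Hence $\|X_0\|^2\le16k\sum_jE_j$, and every $P$ is $(m,k,16k)$-observable. Lemma 1, with $k=\lfloor c\sqrt L\rfloor$, gives $\rho_L\le16N(0.995)^k\le Ne^{-c\sqrt L}$ for $L\ge C$.

*Lower bound.* Suppose $w_1=w_2$, so that $M$ is symmetric. Put $k=\lceil\sqrt{10L}\rceil$. A greedy choice gives at least $N/(2d^{2k+2})$ disjoint balls of radius $k+1$. Each induces a tree, whose edges we direct away from its center.

In one ball, let $\chi_j$ be the normalized indicator of the sphere of radius $j$. Then $P\chi_j=\chi_{j+1}$ for $1\le j<k$, and $P\chi_k$ is supported on the sphere of radius $k+1$. Consequently

$$x=\sum_{j=1}^k\sin\frac{\pi j}{k+1}\,\chi_j$$

satisfies

$$\langle x,Mx\rangle\ge\cos\frac\pi{k+1}\,\|x\|^2\ge\Big(1-\frac1{2L}\Big)\|x\|^2.$$

Both $x$ and $Mx$ are supported in the ball, so this inequality holds on the span of the vectors from all the balls. By the min-max principle, $M^L$ has at least $N/(2d^{2k+2})\ge Ne^{-C\sqrt L}$ eigenvalues that are at least $1/2$. ∎

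**The undirected entry in Table 1.** For undirected edges and $L\ge C$, a retained mode corresponds to an eigenvalue $\lambda$ of $P$ with $\lambda^2\ge0.999$. By (E.2), there are at most $2N(0.995/0.999)^k$ of these whenever the girth is at least $2k+2$. This is $o(N)$ as the girth grows.
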